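# THE MINIMAL FILM THICKNESS FOR SEMI-IMPLICIT WETTING OF A HORIZONTAL BOTTOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wetting and drying scheme of Brugnano and Casulli for the Boussinesq equation takes its flow cross sections from the old time level. A common way of keeping dry regions connected in such schemes is to add a film, of thickness $\sigma$, to these sections. This paper determines how thin the film may be, for periodic problems without sources over a horizontal bottom. An explicit speed $c$ is defined in terms of $\sigma$, the grid size $\delta$ and the time step $\tau$. In any space dimension, as $\delta,\tau,\sigma\to0$, the scheme converges for all bounded initial depths if and only if $c\to\infty$. On fine grids this means $\sigma\gg\tau/\log^2(1/\tau)$. The proof rests on an exact identity for the reciprocal of the depth. In one dimension, with $\delta\ll\tau$, a finite positive limit of $c$ is identified as the speed limit of the computed fronts, within a class of symmetric, single-humped, smooth solutions. For smooth variable bottoms, $\sigma\gg\tau$ is shown to be sufficient.

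**Key words.** wetting and drying, Boussinesq equation, porous medium equation, semi-implicit methods, piecewise linear systems, thin film.

**AMS subject classifications.** 65M12, 65M08, 35K65, 76S05.

## 1. Introduction.

After a scaling of time, the flow in a phreatic aquifer is governed by

$$H_t=\nabla\cdot(H\nabla\eta),\qquad H=\max\{0,h+\eta\},\tag{1.1}$$

where $h$ is the bottom depth, $\eta$ is the free-surface elevation and $H$ is the water depth. On a grid of size $\delta$, with time step $\tau$, consider the scheme

$$\frac{H_i^{\ell+1}-H_i^\ell}{\tau}=\sum_{j\sim i}\left(\frac{H_i^\ell+H_j^\ell}{2}+\sigma\right)\frac{\eta_j^{\ell+1}-\eta_i^{\ell+1}}{\delta^2},\qquad H_i^{\ell+1}=\max\{0,h_i+\eta_i^{\ell+1}\},\tag{1.2}$$

where the sum runs over the neighbors of cell $i$. For $\sigma=0$ this is scheme (3.3) of Brugnano and Casulli [3]; see also [5]. There, cells with no wet face are left out of the equations, so that a front gains at most one cell per step. A *film thickness* $\sigma>0$ keeps all cells coupled.

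With $\mathbf x=\mathbf h+\boldsymbol\eta^{\ell+1}$, each step is the *piecewise linear system*

$$\max\{\mathbf 0,\mathbf x\}+T\mathbf x=\mathbf H^\ell+T\mathbf h,\tag{1.3}$$

where $T$ is the weighted Laplacian of a connected graph and the entries of the right-hand side have a positive sum. By [3, Theorems 2.5 and 2.6], such a system has a unique solution, which a Newton-type iteration finds in finitely many steps.

Films are widely used in hydrodynamic codes [11]. For the porous medium equation it is also common to raise the initial datum by a small constant (see, e.g., [8] and the discussion in [16]). On a horizontal bottom the two devices coincide, since $H^\ell+\sigma$ then satisfies the unmodified scheme of [3]. The film must vanish under refinement, and the question addressed here is how fast it may do so.

Positivity and energy stability of schemes with lagged coefficients are established in [6, 8, 16]. In Reference [4] it is observed that a lagged coefficient cannot properly invade an empty region, and an implicit one is used instead. A semi-implicit time discretization of the Richards equation is analyzed in [1].

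Convergence is known for other linear schemes, based on the Kirchhoff variable [2, 13] or, in one dimension, on the pressure [9]. These schemes differ from (1.2), for which no sharp relation between $\sigma$, $\tau$ and $\delta$ seems to be available.

The answer involves the quantities

$$\lambda=2\,\mathrm{arsinh}\frac{\delta}{2\sqrt{\sigma\tau}},\qquad L=\log\frac1\tau,\qquad c=\frac\delta\tau\left(1+\frac L\lambda\right).\tag{1.4}$$

Informally, one step leaves ahead of a steep front a tail that decays by the factor $e^{-\lambda}$ per cell. The next step floods about $L/\lambda$ cells of this tail, so the front travels at a speed of order $c$.

Section 2 proves that, on a horizontal bottom, convergence for all bounded data is equivalent to $c\to\infty$. On a variable bottom, where (1.3) is truly nonlinear, only the sufficient condition $\sigma/\tau\to\infty$ is obtained. Section 3 treats a finite limit of $c$ in one dimension and applies the result to two test problems. Section 4 contains the conclusions.

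## 2. The convergence criterion.

The domain is the torus $\Omega=\mathbb R^d/(2\mathbb Z)^d$, $d\ge1$, with coordinates $y$. It is divided into cubic cells of side $\delta=1/N$, $N\ge2$, with vertices in $\delta\mathbb Z^d$. The bottom $h$ is smooth, and $0<\tau,\sigma\le1/2$. The datum $H_0\ge0$ is bounded and not identically zero, and $H^0$ consists of its cell averages.

A final time $t_f$ is fixed, and $Q=\Omega\times(0,t_f)$. The *weak solution* $H$ is the bounded nonnegative distributional solution of

$$H_t=\Delta(H^2/2)-\nabla\cdot(H\nabla h),\qquad H(\cdot,0)=H_0$$

(see [15] and Remark 1). The *computed solution* $H_\Delta$ equals $H_i^\ell$ in cell $i$ for $t_\ell\le t<t_{\ell+1}$, where $t_\ell=\ell\tau$.

On the face between cell $i$ and the next cell $j$ along an axis, set

$$\bar f=\frac{f_i+f_j}2,\qquad [f]=f_j-f_i,\qquad Df=\frac{[f]}\delta.$$

The symbol $\langle\cdot\rangle$ denotes $\delta^d$ times the sum over all cells, or over all faces, and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. Within one step, write

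$$u=H^\ell,\quad v=H^{\ell+1},\quad x=h+\eta^{\ell+1},\quad U=u+\sigma,\quad V=v+\sigma.$$

Then (1.2) states that, for every cell function $\phi$,

$$\langle(V-U)\phi\rangle=-\tau\langle\bar U\,(Dx-Dh)\,D\phi\rangle.\tag{2.1}$$

A sum without limits runs over the steps with $t_\ell<t_f$. Constants $C$ may depend on $d$, $t_f$, $h$ and $\|H_0\|_\infty$, but not on $\delta,\tau,\sigma$.

The first two lemmas hold for any bottom.

**LEMMA 2.1.** *With $B=1+\|H_0\|_\infty+\max h-\min h$, one has $\sigma\le U,V\le B$ and*

$$\sum\|V-U\|_2^2+\tau\sum\langle\bar U(Dx)^2\rangle\le C.\tag{2.2}$$

*In particular, $\tau\sum\|V-U\|_2\le C\sqrt\tau$ and $\tau\sum\|\bar UDx\|_1\le C$.*

*Proof.* Let $Z=\max(u-h)$. If $\eta^{\ell+1}$ had a maximum larger than $Z$ at cell $i$, then $v_i>u_i$, whereas the right-hand side of (1.2) would be nonpositive. Hence $v-h=\max\{\eta^{\ell+1},-h\}\le Z$, and the first bound follows by induction.

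Next, take $\phi=x-h$ in (2.1) and use

$$x(v-u)\ge v(v-u)=\tfrac12\left(v^2-u^2+(v-u)^2\right).$$

Summation over the steps gives (2.2), since $Dh$ is bounded. The last two bounds follow from the Cauchy–Schwarz inequality. ∎

The next lemma adapts the classical $H^{-1}$ argument for degenerate diffusion (see, e.g., [13, 15]).

**LEMMA 2.2.** *Assume that at each step $\bar UDx=Dg+R$, where $g$ is a cell function with $0\le g\le B^2$. Set $\varrho_1=\tau\sum\|R\|_1$ and $\varrho_2=\tau\sum\|g-v^2/2\|_2$. Then*

$$\|H_\Delta-H\|_{L^3(Q)}^3\le C\left(\varrho_1+\sqrt{\varrho_2}+\sigma+\sqrt\tau+\sqrt\delta\right).$$

*Proof.* Let $f$ be the interpolant of the $H^\ell$ which is constant in each cell and linear in each time step. For a face function $J$, let $J_k$ take in each cell the value of $J$ on its forward face in the direction $e_k$. Define

$$M_k\psi(y)=\int_0^1\psi(y-\theta\delta e_k)\,d\theta,$$

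so that $(Dg)_k=\partial_kM_k^*g$. Taking in (2.1) the cell averages of a smooth function, one finds

$$f_t=\Delta(f^2/2)-\nabla\cdot(f\nabla h)+\sum_k\left(\partial_kE_k+\partial_k^2K_k\right),\tag{2.3}$$

where

$$E_k=M_k(R-\bar UDh)_k+f\partial_kh,\qquad K_k=M_kM_k^*g-f^2/2.$$

Let $\omega=\max_k\|v(\cdot+\delta e_k)-v\|_2$. Since $v$ is constant in cells, $\omega$ also bounds the effect of shorter shifts along an axis. Therefore

$$\|E_k\|_1+\|K_k\|_2\le\|R\|_1+\|g-v^2/2\|_2+C\left(\sigma+\delta+\omega+\|v-u\|_2\right).$$

From $[v]^2\le|[v^2]|$ one gets $\omega^2\le2\delta\|Dg\|_1+4\|g-v^2/2\|_1$. Moreover, $\tau\sum\|Dg\|_1\le C+\varrho_1$ by Lemma 2.1. Thus the time integral of $\|E_k\|_1+\|K_k\|_2$ obeys the bound stated in the lemma.

The difference $w=f-H$ is bounded and has zero mean. Let $-\Delta\varphi=w$, so that $\|\nabla\varphi\|_\infty+\|\partial_k^2\varphi\|_2\le C$. One has $w(f^2-H^2)\ge|w|^3$ and

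$$\int w\,\nabla h\cdot\nabla\varphi=\int\left(\nabla\varphi\cdot\nabla^2h\,\nabla\varphi-\tfrac12\Delta h\,|\nabla\varphi|^2\right).$$

Subtract the equation for $H$ from (2.3) and test with $\varphi$, a step which is justified by mollification in space. This yields

$$\frac{d}{dt}\|\nabla\varphi\|_2^2+\|w\|_3^3\le C\|\nabla\varphi\|_2^2+C\sum_k\left(\|E_k\|_1+\|K_k\|_2\right).$$

Initially $\|\nabla\varphi\|_2\le C\delta$, and Gronwall's lemma gives the estimate for $f$. Finally, $\|f-H_\Delta\|^3_{L^3(Q)}\le C\tau$ by (2.2). ∎

The energy bound (2.2) alone leads to the following condition.

**THEOREM 2.3.** *For any smooth bottom,*

$$\|H_\Delta-H\|_{L^3(Q)}^3\le C\left(\sqrt{\tau/\sigma}+\sqrt\sigma+\delta^{1/3}\right).$$

*Proof.* Take $g=v^2/2$ and $p=v-x$, so that $R=(\bar U-\bar v)Dx-\bar vDp$. The last term vanishes unless $x$ changes sign across the face. In that case $|Dp|\le|Dx|$ and $\bar v\le\delta|Dx|$. Hence

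$$|R|\le2|\bar U-\bar v||Dx|+\min\{\bar U,\delta|Dx|\}|Dx|.$$

Since $\bar U\ge\sigma$, it follows that

$$|R|\le2\left(\sqrt\sigma+\frac{|\bar u-\bar v|}{\sqrt\sigma}\right)\bar U^{1/2}|Dx|+\delta^{1/3}\left(\bar U(Dx)^2\right)^{2/3}.$$

Now use (2.2), Hölder's inequality and Lemma 2.2. ∎

**REMARK 1.** *Applied to two weak solutions, the argument of Lemma 2.2 proves uniqueness. Applied to two computed solutions with $\sigma=\sqrt\tau$, together with the bounds just obtained, it gives a Cauchy sequence and hence existence.*

From now on **the bottom is horizontal**, $h=0$. Since $(I+T)^{-1}>0$, the solution of (1.3) is then positive. Thus $x=v$ and $Dx=DV$. Note also that

$$\frac{\delta^2}{\sigma\tau}=2(\cosh\lambda-1).\tag{2.4}$$

For a positive cell function $W$, define on the faces

$$\Gamma(W)=\cosh[\log W]-1.$$

Testing with a reciprocal goes back to Moser [12]. The new point in the next lemma is to test with the reciprocal of the *product of two time levels*. With the arithmetic mean used in (1.2), the result telescopes exactly.

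**LEMMA 2.4.** *At every step,*

$$\left\langle\frac1U-\frac1V\right\rangle=\frac\tau{\delta^2}\left\langle\Gamma(UV)+\Gamma(V)-\Gamma(U)\right\rangle.\tag{2.5}$$

*Consequently,*

$$\sum_{\ell\ge1}\langle\Gamma(UV)\rangle\le3|\Omega|(\cosh\lambda-1).\tag{2.6}$$

*Proof.* On a face, let $\alpha=U_j/U_i$ and $\beta=V_j/V_i$. Then

$$-\bar U\,[V]\left[\frac1{UV}\right]=\frac{(1+\alpha)(\beta-1)}2\left(1-\frac1{\alpha\beta}\right)=\frac12\left(\alpha\beta+\frac1{\alpha\beta}-2+\beta+\frac1\beta-\alpha-\frac1\alpha\right).$$

The right-hand side is $\Gamma(UV)+\Gamma(V)-\Gamma(U)$, so (2.5) is (2.1) with $\phi=1/(UV)$.

At the first step, take instead $\phi=1/V$. This gives

$$\frac{2\tau}{\delta^2}\langle\bar U\,\Gamma(V)\rangle=\langle1-U/V\rangle\le|\Omega|,$$

whence $\langle\Gamma(H^1+\sigma)\rangle\le|\Omega|(\cosh\lambda-1)$ by (2.4). Now sum (2.5) over $\ell\ge1$. The left-hand sides add up to at most $|\Omega|/\sigma$, and (2.6) follows from (2.4) and $\Gamma\ge0$. ∎

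The next lemma confines the inconsistency of the flux to the places where a cutoff function varies.

**LEMMA 2.5.** *Let $m,s>0$. For each $\ell\ge1$, let $\chi$ be a cell function with values in $[0,1]$ such that*

$$\chi_i>0\ \Rightarrow\ U_iV_i\le m,\qquad\qquad\chi_i<1\ \Rightarrow\ U_i\ge s.$$

*Then at each step one can write*

$$\bar UDV=Dg+R+F_*D\chi,\qquad0\le g\le B^2,\tag{2.7}$$

*where the last term is absent for $\ell=0$, and*

$$\tau\sum\|R\|_1\le C\left(\tau^{1/4}+m^{1/4}+\sqrt{\tau/s}\right),\qquad\tau\sum\|g-v^2/2\|_2\le C\left(m+\sigma+\sqrt\tau\right).$$

*Moreover, $F_*=0$ where $D\chi=0$. On the other faces $0\le F_*\le\frac12(V-U)^2$, the right-hand side being evaluated in the adjacent cell where $\chi$ is larger.*

*Proof.* For $\ell=0$ take $g=0$ and $R=\bar UDV$. This contributes at most $C\sqrt\tau$ to either sum.

For $\ell\ge1$ set

$$F=\tfrac12\max\{0,V^2-2m\},\qquad g=(1-\chi)F.$$

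In a cell with $\chi>0$ one has $U^2+V^2\le(V-U)^2+2m$. In such a cell, therefore,

$$F\le\tfrac12(V-U)^2,\qquad U\le|V-U|+\sqrt{2m}.\tag{2.8}$$

It follows that $|g-V^2/2|\le m+\frac12(V-U)^2$ in every cell, which gives the bound on $g-v^2/2$.

On a face, let $\chi_e$ be the smaller of the two values of $\chi$. If these values differ, let $F_*$ be the value of $F$ in the cell where $\chi$ is larger; its bound follows from (2.8). The product rule $[\chi F]=\chi_e[F]+F_*[\chi]$ gives (2.7) with

$$R=\chi_e\bar UDV+(1-\chi_e)(\bar UDV-DF).$$

Let $n$ be the average of $|V-U|$ over the two cells. If $\chi_e>0$, then $\bar U\le n+\sqrt{2m}$ by (2.8). If $\chi_e<1$, then $\bar U\ge s/2$. Furthermore,

$$\bar UDV-DF=(\bar U-\bar V)DV+\tfrac12D\min\{V^2,2m\},$$

and the last term is at most

$$\min\{\bar V,\sqrt{2m}\}\,|DV|\le\left(n+(2m)^{1/4}\bar U^{1/2}\right)|DV|$$

in absolute value. Altogether,

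$$|R|\le C\left(\sqrt n+m^{1/4}+\frac n{\sqrt s}\right)\bar U^{1/2}|DV|.$$

By Lemma 2.1, $\tau\sum\langle n\rangle\le C\sqrt\tau$ and $\tau\sum\langle n^2\rangle\le C\tau$. The Cauchy–Schwarz inequality and (2.2) complete the proof. ∎

The last preliminary result describes the tail ahead of a plane front.

**LEMMA 2.6.** *Let $d=1$. Let $H_0$ be even, nonincreasing on $(0,1)$ and zero on $(r,1)$, and number the cells of $(0,1)$ by $i=1,\dots,N$. Then*

$$H_i^\ell\ge H_{i+1}^\ell\ge e^{-\lambda}H_i^\ell,\qquad\ell\ge1,\quad1\le i<N.\tag{2.9}$$

*Moreover, for every $\varepsilon\in(0,1)$, one has $H^\ell\le\sigma$ on $r+\delta+\ell\Theta\le y\le1$, where*

$$\Theta=\delta+\frac{\delta}{(1-\varepsilon)\lambda}\log\frac{6B}{\varepsilon\sigma}.\tag{2.10}$$

*Proof.* By uniqueness every $H^\ell$ is even, so no water crosses $y=0$ or $y=1$. Set $a_i=\sigma+(u_i+u_{i+1})/2$, $q_i=a_i(v_i-v_{i+1})$ and $q_0=q_N=0$. The scheme reads

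$$v_i-u_i=\frac\tau{\delta^2}(q_{i-1}-q_i).$$

Assume by induction that $u$ is nonincreasing. Then

$$\frac{q_i}{a_i}-\frac\tau{\delta^2}(q_{i-1}-2q_i+q_{i+1})=u_i-u_{i+1}\ge0.$$

Hence $q$ has no negative minimum, and $v$ is nonincreasing.

Let $\Lambda\ge1$ be the largest ratio $v_i/v_{i+1}$, attained at $i$. Since $a$ is nonincreasing,

$$q_i=a_i(\Lambda-1)v_{i+1},\qquad q_{i+1}\le a_i(1-1/\Lambda)v_{i+1}.$$

The equation in cell $i+1$ then gives $1\ge(\sigma\tau/\delta^2)(\Lambda-2+1/\Lambda)$. By (2.4), $\Lambda\le e^\lambda$, which proves (2.9).

For the second statement, let $\mu=(1-\varepsilon)\lambda$ and assume that, for some $k\le N$,

$$u_i\le\varepsilon\sigma e^{-\mu(i-k)},\qquad i\ge k.\tag{2.11}$$

The sums $S_i=\sum_{j>i}v_j$ satisfy

$$\mathcal LS_i:=S_i-\frac{\tau a_i}{\delta^2}(S_{i-1}-2S_i+S_{i+1})=\sum_{j>i}u_j,\qquad k\le i<N.$$

Let $\Psi_i=Be^{-\mu(i-k)}/(e^\mu-1)$. For $i\ge k$ one has $a_i\le(1+\varepsilon)\sigma$. Also, $\cosh\mu-1\le(1-\varepsilon)^2(\cosh\lambda-1)$. Thus $\mathcal L\Psi_i\ge\varepsilon\Psi_i\ge\mathcal LS_i$. At the two ends,

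$$S_N=0<\Psi_N,\qquad S_{k-1}-S_k=v_k\le B=\Psi_{k-1}-\Psi_k.$$

A positive maximum of $S-\Psi$ on $\{k-1,\dots,N\}$ would therefore be attained at some $k\le i<N$, where $\mathcal L(S-\Psi)_i>0$. This is impossible, so $S\le\Psi$ on this set.

Let $\nu=\lceil1/\mu\rceil$. For $i\ge k+\nu-1$, the monotonicity of $v$ gives

$$v_i\le\frac{S_{i-\nu}}\nu\le\frac{Be^{\mu\nu}}{\nu(e^\mu-1)}\,e^{-\mu(i-k)}\le6Be^{-\mu(i-k)}.$$

Here $\mu\nu\le1+\mu$ and $e^\mu/(e^\mu-1)\le1+1/\mu\le2\nu$ have been used. For $k\le i<k+\nu-1$, the final bound follows from $v_i\le B$.

Hence $v$ satisfies (2.11) with $k$ increased by $\lceil\mu^{-1}\log(6B/(\varepsilon\sigma))\rceil$, which is at most $\Theta/\delta$. Initially, (2.11) holds from the first cell lying to the right of $r$. ∎

The main result can now be established.

**THEOREM 2.7.** *Let $h=0$ and $d\ge1$, and let $c$ be given by (1.4). Then*

$$\|H_\Delta-H\|_{L^3(Q)}^3\le C\left(\frac1c+\tau^{1/8}+\sqrt\sigma+\sqrt\delta\right).\tag{2.12}$$

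*Along a sequence with $\delta,\tau,\sigma\to0$, one has $H_\Delta\to H$ in $L^1(Q)$ for every bounded $H_0\ge0$ if and only if $c\to\infty$. If $c\not\to\infty$, convergence already fails for a Lipschitz datum.*

*Proof.* Let $\chi$ be the truncation to $[0,1]$ of

$$\frac4L\log\frac{\tau^{1/2}}{UV}.$$

Lemma 2.5 applies with $m=\tau^{1/2}$ and $s=\tau^{3/4}/B$. It bounds $\tau\sum\|R\|_1$ by $C\tau^{1/8}$, and $\varrho_2$ by $C(\sigma+\sqrt\tau)$.

It remains to estimate $F_*D\chi$. With $z=|[\log(UV)]|$, one has $|[\chi]|\le\min\{1,4z/L\}$. Since $(\cosh z-1)/z$ is increasing,

$$z\le\lambda+\lambda\,\frac{\Gamma(UV)}{\cosh\lambda-1}.$$

Now $F_*\le B^2$, and $\sum\langle F_*\rangle\le C$ by (2.2). Together with (2.6), this gives $\sum_{\ell\ge1}\langle F_*z\rangle\le C\lambda$. Consequently,

$$\tau\sum_{\ell\ge1}\|F_*D\chi\|_1\le C\,\frac\tau\delta\min\left\{1,\frac\lambda L\right\}\le\frac{2C}c.$$

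Lemma 2.2, with $R+F_*D\chi$ in place of $R$, yields (2.12). Thus $c\to\infty$ is sufficient.

Conversely, assume that $c\le K$ along a subsequence. With $l=\delta/\lambda$, this implies $\delta\le K\tau$ and $l\le K\tau/L$. From (2.4) and $\lambda^2\le2(\cosh\lambda-1)\le\lambda^2e^\lambda$ one obtains

$$e^{-\lambda}\,l^2/\tau\le\sigma\le l^2/\tau.\tag{2.13}$$

In particular, $\log(1/\sigma)\le\lambda+2\log(1/l)$. For $\varepsilon=1/2$ and any fixed $B$, therefore,

$$\Theta\le3\delta+2l\log(12B)+4l\log(1/l)\le(7K+o(1))\,\tau,$$

where the monotonicity of $l\log(1/l)$ near zero has been used.

Consider the plane Barenblatt solution [15]

$$H=\frac{\max\{0,Y(t)^2-y_1^2\}}{6(t+t_0)},\qquad Y(t)=r\left(1+\frac t{t_0}\right)^{1/3},\tag{2.14}$$

with $r=1/4$. Its front reaches $3/4$ at time $t_*=26t_0$. Choose $t_0$ so small that $t_*<t_f$ and $8Kt_*<1/8$. By uniqueness the computed solution depends on $y_1$ only. Lemma 2.6 then shows that eventually $H_\Delta\le\sigma$ for $1/2\le|y_1|\le1$ and $t\le t_*$. Since $H$ is positive on an open part of this set, convergence fails. ∎

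**COROLLARY 2.8.** *Let $h=0$ and $\delta,\tau,\sigma\to0$. Convergence for all bounded data:*

- *holds whenever $\sigma\log^2(1/\tau)/\tau\to\infty$, however $\delta$ tends to zero;*
- *requires this condition if $\delta=O(\sqrt{\sigma\tau})$;*
- *is equivalent to $\limsup\,(\log\sigma/\log\tau)\le1$ if the ratio $\tau/\delta$ is fixed.*

*Proof.* One always has $\lambda\le\delta/\sqrt{\sigma\tau}$, so that $c\ge L\sqrt{\sigma/\tau}$. If $\delta=O(\sqrt{\sigma\tau})$, the reverse inequalities hold up to constant factors.

For fixed $\tau/\delta$, the condition $c\to\infty$ means $\lambda=o(L)$, and $\lambda=\max\{0,\log(\tau/\sigma)\}+O(1)$. ∎

**REMARK 2.** *On a horizontal bottom, the choice $\sigma=\tau$ thus gives convergence on every sequence of refined grids, although Theorem 2.3 says nothing about it. At a fixed ratio $\tau/\delta$, a film $\sigma=\tau^p$ with $p>1$ is too thin.*

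## 3. Fronts at the threshold.

Throughout this section $d=1$, $h=0$, and $\delta,\tau,\sigma\to0$ in such a way that

$$\delta/\tau\to0,\qquad c\to c_*\in(0,\infty).\tag{3.1}$$

An example is $\sigma=c_*^2\tau/\log^2(1/\tau)$ with $\delta=o(\sqrt{\sigma\tau})$.

The limit is described by a free boundary problem on $0\le y\le Y(t)$, with $Y(0)=r$:

$$G_t=(GG_y)_y,\qquad G_y(0,t)=0,\qquad-G_y(Y,t)=Y',\qquad G(Y,t)\,(r+c_*t-Y)=0.\tag{3.2}$$

Either the depth vanishes at the front, or the water leans against an impermeable wall which recedes at speed $c_*$. Similar fronts occur in flux-limited diffusion [14].

A solution of (3.2) will be called *admissible* if:

- $Y\in C^2[0,t_f]$ and $Y'>0$;
- $G$, $G_t$, $G_y$ and $G_{yy}$ are continuous up to the boundary;
- $G\ge0$ and $0\le-G_y\le c_*$.

It is extended by zero for $y>Y(t)$, and then evenly. The proof below uses the relative energy method [7].

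**THEOREM 3.1.** *Assume (3.1) and $r+c_*t_f<1$. If $H_0$ is as in Lemma 2.6, then*

$$\sup_{t\le t_f}\int_{r+c_*t}^1H_\Delta\,dy\to0.\tag{3.3}$$

*If $H_0=G(\cdot,0)$ for an admissible solution $G$ of (3.2), then*

$$\sup_{t\le t_f}\|H_\Delta-G\|_{L^2(\Omega)}\to0.$$

*Proof.* By (3.1), $\delta/\lambda=(c_*+o(1))\tau/L$ and $\lambda=o(L)$. Then (2.13) gives $\log(1/\sigma)=(1+o(1))L$. Hence $\Theta/\tau\to c_*/(1-\varepsilon)$ for every $\varepsilon$, and (3.3) follows from Lemma 2.6 and $H_\Delta\le B$.

For the second statement, constants may also depend on $G$. Let $A(t)=G(Y(t),t)$. Fix a smooth function $\zeta$ with values in $[0,1]$, equal to one on $[0,r+c_*t_f]$ and to zero near $1$. Define the even function $\xi$ by

$$\xi=G\quad(0\le y\le Y),\qquad\xi=A-Y'\int_Y^y\zeta\quad(Y<y\le1).$$

Then $\xi$ is $C^1$, $|\xi_y|\le c_*$, and $\xi_{yy}$ is bounded and piecewise continuous.

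Fix $\gamma\in(0,1/4)$, and let $\chi$ be the truncation to $[0,1]$ of

$$\frac{\log(\tau^\gamma/u)}{(1-2\gamma)L}.$$

Eventually $\sigma\le\tau^\gamma$, so Lemma 2.5 applies with $m=2B\tau^\gamma$ and $s=\tau^{1-\gamma}$. Both of its sums tend to zero.

By (2.9), $|[\chi]|\le\lambda/((1-2\gamma)L)$ and $\chi$ is monotone on $(0,1)$. Each cell therefore provides the value $F_*$ for at most one face, and

$$c_*\tau\|F_*D\chi\|_1\le\frac{1+o(1)}{1-2\gamma}\cdot\frac12\|V-U\|_2^2.\tag{3.4}$$

Let $\xi^\ell$ be the values of $\xi(\cdot,t_\ell)$ at the cell centers, and set $\Phi^\ell=\frac12\|U\|_2^2-\langle\xi^\ell U\rangle$. Then

$$\Phi^{\ell+1}-\Phi^\ell=\langle(V-\xi^{\ell+1})(V-U)\rangle-\tfrac12\|V-U\|_2^2-\langle(\xi^{\ell+1}-\xi^\ell)U\rangle.$$

By (2.1), and writing $\xi$ for $\xi^{\ell+1}$, the first term equals

$$-\tau\langle\bar UDV(DV-D\xi)\rangle\le\tau\langle\bar U(D\xi)^2\rangle-\tau\langle\bar UDV\,D\xi\rangle.$$

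By (2.7), with $D^2$ the second difference quotient,

$$-\langle\bar UDV\,D\xi\rangle\le\langle g\,D^2\xi\rangle+c_*\|R\|_1+c_*\|F_*D\chi\|_1.$$

In view of (3.4) and (2.2), the term $-\frac12\|V-U\|_2^2$ absorbs the last contribution, up to a total of $C\gamma+o(1)$. Summation over the steps gives, uniformly in $\ell$,

$$\Phi^\ell-\Phi^0\le\int_0^{t_\ell}\!\!\int_\Omega\left(\tfrac12H_\Delta^2\xi_{yy}+H_\Delta(\xi_y^2-\xi_t)\right)+C\gamma+o(1).\tag{3.5}$$

On the other hand, integration by parts in (3.2) shows that

$$\frac d{dt}\int_0^Y\tfrac12G^2=-\int_0^YGG_y^2-\tfrac12Y'A^2=\int_0^Y\tfrac12G^2\xi_{yy}.$$

Hence the relative energy $\mathcal E(t)=\int_\Omega(\frac12H_\Delta^2-\xi H_\Delta+\frac12G^2)$, for which $\mathcal E(0)=o(1)$, satisfies

$$\mathcal E(t)\le\int_0^t\!\!\int_\Omega\mathcal I+C\gamma+o(1),\qquad\mathcal I=\tfrac12(H_\Delta^2+G^2)\xi_{yy}+H_\Delta(\xi_y^2-\xi_t).$$

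Since $Y'\le c_*$, one has $Y\le r+c_*t$, and there are three regions.

1. For $|y|<Y$ one has $\xi_t-\xi_y^2=G\xi_{yy}$, so that $\mathcal I=\frac12\xi_{yy}(H_\Delta-G)^2$.
2. If the strip $Y<|y|<r+c_*t$ is not empty, then $A$ vanishes near time $t$. In the strip $\xi=-Y'(|y|-Y)<0$, and $\mathcal I=Y''(|y|-Y)H_\Delta\le C|\xi|H_\Delta$.
3. For $|y|>r+c_*t$, all contributions are $o(1)$ by (3.3).

It follows that $\int_\Omega\mathcal I\le C\mathcal E+o(1)$ and $\mathcal E\ge\frac12\|H_\Delta-G\|_2^2-o(1)$. Gronwall's lemma gives $\limsup\,\sup_t\mathcal E\le C\gamma$, and $\gamma$ is arbitrary. ∎

As a first test problem, take the Barenblatt solution (2.14), with $r+c_*t_f<1$. Its largest velocity is the initial front speed $w_0=r/(3t_0)$. If $w_0\le c_*$, it is an admissible solution of (3.2), and the scheme converges to it. If $w_0>c_*$, then $Y(t)>r+c_*t$ for small $t$, and (3.3) excludes convergence.

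Thus, when $\sigma=\kappa\tau/\log^2(1/\tau)$ and $\delta=o(\sqrt{\sigma\tau})$, this solution is reproduced *if and only if* $\kappa\ge w_0^2$. The threshold is sharp, including its constant.

The second test problem is a dam break, with

$$H_0=A_0+\frac{c_*(r^2-y^2)}{2r}\quad\text{for }|y|<r,\qquad A_0>0,$$

and $H_0=0$ elsewhere. Set $Y=r+c_*t$. In the variable $y/Y$, problem (3.2) becomes a nondegenerate quasilinear parabolic problem with compatible Neumann data. For a short time it has a positive solution with the regularity required above (see, e.g., [10, Chapter 8]). The velocity $w=-G_y$ satisfies $w_t=Gw_{yy}-3ww_y$, so $0\le w\le c_*$ by the maximum principle.

By Theorem 3.1, the scheme converges to $G$ on this time interval. The limit has a vertical front moving at speed $c_*$. It is not the weak solution of (1.1), because the jump of $G^2$ leaves the derivative of a Dirac mass unbalanced in that equation. A refinement study under (3.1) would therefore show a nonnegative, conservative and convergent sequence with the wrong limit.

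## 4. Conclusions.

For periodic problems without sources over a horizontal bottom, the film thickness needed by scheme (1.2) has been characterized in every dimension. The scheme converges for all bounded data exactly when the speed (1.4) tends to infinity.

On fine grids the critical thickness is $\tau/\log^2(1/\tau)$. This is below the thickness given by the energy estimate, and the gain comes from the identity (2.5).

In one dimension and under (3.1), the exact speed limit has been found. The limit of the scheme has been identified whenever (3.2) has an admissible solution.

Two questions remain open. On a variable bottom only $\sigma\gg\tau$ has been proved sufficient, since (2.5) does not extend as it stands to cells that dry out. The exact speed limit has not been determined for curved fronts.
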